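# The Threshold Loss of Saturated Belief Propagation on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast the threshold of a fixed low-density parity-check ensemble under saturated belief propagation approaches the unsaturated threshold on the binary-input Gaussian channel. For a $(d_l,d_r)$-regular ensemble with $3\le d_l<d_r$, noise threshold $\sigma_*$ and saturation level $K\to\infty$, the loss is
$$\exp\Big(-(1+o(1))\,\frac{\sigma_*^2(d_r-d_l)}{8(d_r-1)}\,K^2\Big).$$
Success means reaching an error floor $O(e^{-K/2})$, or zero error when the channel values are also saturated. For irregular ensembles that satisfy two conditions on the degree distribution, the order of the exponent is set by the largest variable degree and the smallest check degree.

The law is the same with and without the random sign flips that restore symmetry of the densities. The reason is that on this channel density evolution preserves a unimodality property, which makes symmetry stable at the threshold.

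## I. Introduction

An implementation of belief propagation (BP) for low-density parity-check (LDPC) codes confines its log-likelihood ratios (LLRs) to an interval $[-K,K]$. The resulting saturated decoder (SatBP) no longer has symmetric message densities. It therefore falls outside the degradation arguments on which threshold analysis rests [1].

The papers [4]–[6] study the effect of saturation on error floors, and [7] studies the growth of the LLRs in the error floor region. Density evolution for noisy and finite-precision decoders is treated in [8], [9]. The closest work is that of Kudekar, Richardson and Iyengar [2], [3], who ask how much threshold is lost to saturation and show that the loss vanishes as $K\to\infty$. They introduce a symmetrized decoder, which randomly flips saturated messages, and couple it to SatBP on a finite tree. Their estimates require $K$ to grow linearly with the number of iterations, and that number diverges at the threshold. We know of no sharper estimate of the loss of a fixed ensemble.

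We ask whether the asymmetry created by saturation really accumulates over the iterations. If it does, SatBP could lose far more threshold than its symmetrized version. The possibility is a real one: for approximate message passing, Caltagirone, Krzakala and Zdeborová [10] found that the analogous symmetry can be dynamically unstable.

We show that on the Gaussian channel the asymmetry does not accumulate. This holds for all regular ensembles with $3\le d_l<d_r$ and for the irregular ensembles of Definition 1. On the exponential scale, both decoders lose just the probability that a message saturates in one iteration near the threshold, and we compute this probability. In particular, to operate within $\delta$ of the BP threshold of a regular ensemble, a level $K$ of order $\sqrt{\ln(1/\delta)}$ is necessary and sufficient.

## II. Density Evolution and the Degradation Distance

We use the notation and the basic facts of [1, Ch. 4]. A density $\mathsf x$ is the law of an LLR $z\in\mathbb R$ under the all-zero codeword, and $m=\tanh(z/2)$. The operation $\circledast$ adds the $z$'s and $\boxplus$ multiplies the $m$'s. In the coordinate $m$, addition is $m\oplus t=(m+t)/(1+mt)$.

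A density or signed measure $\mathsf x$ is *symmetric* if $g_{\mathsf x}=e^{-z/2}\mathsf x$ is even. Note that $g_{\mathsf x\circledast\mathsf y}=g_{\mathsf x}*g_{\mathsf y}$. Let $\Pi$ be the projection onto symmetric measures that keeps $|z|$ and redraws the sign. We write $\|\cdot\|$ for the total variation norm, so $\|\Pi\|\le1$.

The error probability is $\mathfrak E(\mathsf x)$ and the Bhattacharyya parameter is $\mathfrak B(\mathsf x)=\mathbb Ee^{-z/2}$. We also use $\bar{\mathfrak B}(\mathsf x)=\mathfrak B(\Pi\mathsf x)=\mathbb E\sqrt{1-m^2}$. For symmetric densities, $\mathfrak E\ge\mathfrak B^2/4$.

The Gaussian channel with noise variance $\sigma^2$ has density $\mathsf c_\mu=\mathcal N(\mu,2\mu)$ with $\mu=2/\sigma^2$, and $\mathfrak B(\mathsf c_\mu)=e^{-\mu/4}$. Density evolution (DE) for BP on the ensemble $(\lambda,\rho)$ iterates
$$T_\mu\mathsf x=\mathsf c_\mu\circledast\lambda(\rho(\mathsf x))$$
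from $\mathsf x_0=\Delta_0$. Let $\mu_*$ be the BP threshold. BP succeeds for $\mu>\mu_*$ and fails for $\mu<\mu_*$.

**Definition 1 (Admissible Ensemble).** Consider an ensemble with positive design rate, finitely many degrees, variable degrees at least two and check degrees at least three. Let $n+1\ge3$ be its largest variable degree. Let $N+1$ and $\bar N+1$ be its smallest and largest check degrees. Put $h(\beta)=\lambda(1-\rho(1-\beta))$. The ensemble is *admissible* if

- **(A1)** $\lambda_2\rho'(1)e^{-\mu_*/4}<1$;
- **(A2)** for some $\beta_u\in[0,1)$ we have $h(\beta)\le\beta$ on $[0,\beta_u]$ and $h(\beta)>\beta$ on $(\beta_u,1)$.

*Discussion:* Condition (A1) says that the usual stability condition is strict at the threshold. Regular ensembles with $3\le d_l<d_r$ are admissible. For them $\lambda_2=0$, and $h$ is convex and then concave with $h'(0)=h'(1)=0$.

We fix an admissible ensemble and put $I=[\mu_*,\mu_*+1]$. The letters $c,C$ denote positive constants that depend only on the ensemble.

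By (A1) and (A2) we can fix $\beta_u<\beta_0<\beta_1<1$ and $\kappa<1$ with $e^{-\mu_*/4}h(\beta)\le\kappa\beta$ on $[0,\beta_1]$. For symmetric $\mathsf x$ we have $\mathfrak B(T_\mu\mathsf x)\le e^{-\mu/4}h(\mathfrak B(\mathsf x))$ [1]. Hence
$$\mathfrak B(T_\mu\mathsf x)\le\kappa\,\mathfrak B(\mathsf x)\qquad\text{if }\mathfrak B(\mathsf x)\le\beta_1,\ \mu\ge\mu_*.\tag{1}$$
BP at $\mu_*$ never reaches $\mathfrak B\le\beta_1$, since by continuity it would then succeed slightly below $\mu_*$. It therefore converges to a fixed point $\mathsf x_*$ with $\mathfrak B(\mathsf x_*)>\beta_1$.

The map $T_\mu$ is a polynomial in $\mathsf x$. With $J=\lambda'(1)\rho'(1)$, its derivative is
$$T_\mu'(\mathsf x)\nu=J\,\mathsf r\circledast(\mathsf y\boxplus\nu),\qquad \mathsf r=\mathsf c_\mu\circledast\frac{\lambda'(\rho(\mathsf x))}{\lambda'(1)},\qquad \mathsf y=\frac{\rho'(\mathsf x)}{\rho'(1)}.\tag{2}$$
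Thus $T_\mu$ is $J$-Lipschitz in norm, and $T_\mu'(\mathsf x)$ is Lipschitz in $(\mu,\mathsf x)$ for $\mu\in I$. Also $\|T_\mu\mathsf x-T_{\mu'}\mathsf x\|\le C_1|\mu-\mu'|$ on $I$. Because of the Gaussian convolution, $T_\mu$ turns weak convergence into convergence in norm.

**Definition 2 (Degradation Distance).** For $\tau\in[0,1)$ let $\Psi_{\mathsf x}(\tau)=\int(|m|-\tau)^+\,d\mathsf x$, and put
$$D(\mathsf x,\mathsf x')=\int_0^1(\Psi_{\mathsf x}-\Psi_{\mathsf x'})^+\,d\tau .$$

This measures the advantage of $\mathsf x$ over $\mathsf x'$. For symmetric densities it vanishes exactly when $\mathsf x$ is degraded with respect to $\mathsf x'$ [1]. It satisfies the triangle inequality and $D(\mathsf x,\mathsf x')\le\|\mathsf x-\mathsf x'\|$. Note also that $\int\Psi_{\mathsf x}=\frac12\mathbb Em^2$.

We have $\bar{\mathfrak B}(\mathsf x)=1-\int\Psi_{\mathsf x}(\tau)(1-\tau^2)^{-3/2}d\tau$ and $\Psi_{\mathsf x}\le1-\tau$. Splitting the integral at $1-\tau=\sqrt D$ gives $\bar{\mathfrak B}(\mathsf x')-\bar{\mathfrak B}(\mathsf x)\le3D(\mathsf x,\mathsf x')^{1/4}$. So there is $\zeta_0\in(0,1)$ such that
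$$\bar{\mathfrak B}(\mathsf x')\ge\beta_1\ \text{ and }\ D(\mathsf x,\mathsf x')\le\zeta_0\quad\Longrightarrow\quad\bar{\mathfrak B}(\mathsf x)\ge\beta_0.\tag{3}$$

## III. Saturated Belief Propagation Decoding

### A. The Decoders and the Main Result

Let $\lfloor\mathsf x\rfloor_K$ be the law of $z$ clipped to $[-K,K]$. Put $K''=K-2\ln\bar N$.

**Definition 3 (Saturated Decoders, cf. [2]).** Starting from $\mathsf x_0=\Delta_0$, we consider

- **(S1)** SatBP: $\mathsf x_{\ell+1}=\lfloor T_\mu\mathsf x_\ell\rfloor_K$;
- **(S2)** symmetrized SatBP: $\mathsf x_{\ell+1}=\Pi\lfloor T_\mu\mathsf x_\ell\rfloor_K$;
- **(S3)** SatBP on the saturated channel: (S1) with $\mathsf c_\mu$ replaced by $\Pi\lfloor\mathsf c_\mu\rfloor_{K''}$.

In (S2) and (S3), $\Pi$ is realized by flipping saturated values with independent coins. On a channel with unbounded LLRs, (S1) and (S2) cannot reach zero error [2], and (S3) is the remedy proposed there.

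**Theorem 4 (Threshold Loss).** Fix an admissible ensemble on the Gaussian channel and put $\alpha=\ln n/\ln N$. There are positive numbers $\delta_K^-$ and $\delta_K^+$ such that, for all large $K$, each of the three decoders satisfies the following.

1. If $\mu\ge\mu_*+\delta_K^+$, then $\limsup_\ell\mathfrak B(\mathsf x_\ell)\le Ce^{-K/2}$. If moreover $\lambda_2=0$, then $\mathfrak E(\mathsf x_\ell)\to0$ for (S3).
2. If $\mu\le\mu_*+\delta_K^-$, then $\mathfrak E(\mathsf x_\ell)\ge c$ for all $\ell$.

As $K\to\infty$, both $\ln(1/\delta_K^+)$ and $\ln(1/\delta_K^-)$ are of the form
$$\begin{cases}\Big(1-\dfrac nN\Big)\dfrac{K^2}{4\mu_*}+O(K^{1+\alpha}),& n<N,\\[2mm](1+o(1))\dfrac{K^2}{4\mu_*\log_NK},& n=N,\\[2mm]\Theta(K^{1+1/\alpha}),& n>N.\end{cases}\tag{4}$$

For a regular ensemble the first line is the formula in the abstract. The proof occupies the rest of the paper.

### B. Tails of the Message Densities

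The magnitude of a check output is at most the smallest input magnitude. Accordingly, let $U_\mu\mathsf x$ be the law of
$$|z_0|+\sum_i\min_j|z_{ij}|,$$
where $z_0\sim\mathsf c_\mu$ and $z_{ij}\sim\mathsf x$ are independent, and the ranges of $i$ and $j$ are drawn from $\lambda$ and $\rho$ as in DE.

Call a sequence with $\mathsf x_0=\Delta_0$ *subordinate* if $\Psi_{\mathsf x_{\ell+1}}\le\Psi_{U_\mu\mathsf x_\ell}$ for all $\ell$. Expectations of increasing convex functions of $|m|$, such as $e^{\theta|z|}$, are then ordered in the same way. BP and the three decoders give subordinate sequences.

The *exit time* of a sequence is the first $\ell$ with $\bar{\mathfrak B}(\mathsf x_\ell)<\beta_0$, and may be infinite. Put $\Sigma_k=\sum_{j<k}(n/N)^j$.

**Lemma 5 (Exponential Moments).** Consider a subordinate sequence with $\mu\in I$. For every $\ell$ up to and including the exit time, both $\mathsf x_\ell$ and $U_\mu\mathsf x_\ell$ satisfy
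$$\ln\mathbb Ee^{\theta|z|}\le\mu\theta^2\Sigma_k+C(nN)^k\qquad(k\ge1,\ 0\le\theta\le N^k).$$

*Proof:* We first prove tightness. Let $G(a)$ be the infimum of $\mathbb P\{|z|\le a\}$ over all such sequences, all $\mu\in I$ and all $\ell$ before the exit time. Then $G(a)\ge\beta_0-\operatorname{sech}(a/2)$.

If $\Psi_{\mathsf x}\le\Psi_{\mathsf x'}$, then evaluating at $\tanh(a/2)$ gives
$$(1-2e^{-s})\,\mathbb P_{\mathsf x}\{|z|>a+s\}\le\mathbb P_{\mathsf x'}\{|z|>a\}.$$
All the minima in $U_\mu$ are at most $a$ with probability at least $h(G(a))$. Hence
$$G(na+2s)\ge h(G(a))-\sup_{\mu\in I}\mathbb P\{|z_0|>s\}-2e^{-s}.$$
So $G(\infty)\ge h(G(\infty))$ and $G(\infty)>\beta_u$. By (A2), $G(\infty)=1$.

Suppose that $\mathbb Ee^{\theta|z|}\le2$ under $\mathsf x_\ell$, with $\ell$ before the exit time. Each minimum has at least two terms, so its exponential moment is at most $e^{\theta a}+2(1-G(a))$. Choose $a$ large and then $\theta=\theta_0$ small. The moment under $U_\mu\mathsf x_\ell$ is then at most $2$. By induction, the bound $2$ holds up to and including the exit time.

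Now fix $\mu$, and let $\Lambda(\theta)$ be the supremum of $\ln\mathbb Ee^{\theta|z|}$ over these $\mathsf x_\ell$. Each minimum is at most an average of $N$ of its terms, and there are at most $n$ minima. Therefore $\Lambda(\theta)$, and also the corresponding quantity for $U_\mu\mathsf x_\ell$, is at most
$$\mu\theta^2+\mu\theta+\ln2+nN\Lambda(\theta/N).$$
Since $\Lambda(\theta_0)\le\ln2$, this gives $\Lambda(1)\le C$. Iterating $k$ times proves the lemma. ∎

**Lemma 6 (Probability of Saturation).** There are $\eta_K$ and $p_K$, with $\ln(1/\eta_K)$ and $\ln(1/p_K)$ of the form (4), and a depth $k=O(\ln K)$, such that the following hold for large $K$ and $\mu_*\le\mu\le\mu_*+K^{-2}$.

(i) Up to the exit time, each decoder has $\|\mathsf x_{\ell+1}-T_\mu\mathsf x_\ell\|\le\eta_K$. For all $\mu\in I$ this norm is also at most $Ce^{-K}$.

(ii) For each decoder and all $\ell\ge k$, the sum formed at a variable node in the step from $\mathsf x_\ell$ to $\mathsf x_{\ell+1}$ has magnitude at least $K$ with probability at least $p_K$.

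(iii) $\mathbb P\{|z_0|>K''-1\}\le p_K/4$. For a constant $C'$, every subordinate sequence has $\mathbb P_{U_\mu\mathsf x_\ell}\{|z|>C'K\}\le p_K/4$ up to its exit time.

*Proof:* The norm in (i) is at most $2\mathbb P_{U_\mu\mathsf x_\ell}\{|z|\ge K\}+2\mathbb P\{|z_0|\ge K''\}$. The second probability is at most $\exp(-K^2/(4\mu)+CK)$. For the first, apply Markov's inequality and Lemma 5 with the following choices.

- For $n<N$, take $\theta=(1-n/N)K/(2\mu)$ and $N^k\asymp K$.
- For $n=N$, take $\theta=K/(2\mu k)$ and $N^k\asymp K/(\ln K)^{2/3}$.
- For $n>N$, take $\theta=N^k$ and $n^k\asymp\epsilon K$, with $\epsilon$ a small constant.

Each choice gives (4), since replacing $\mu$ by $\mu_*$ changes the exponent by $O(1)$. Taking $\theta=1$ gives the bound $Ce^{-K}$.

For (ii), use the same $k$. Put $v_j=KN^{-j}/\Sigma_k$, $a_k=0$ and $a_j=v_j+na_{j+1}$. Then $a_j\le a_0=K$. Let $\pi_j$ be the infimum over $\ell\ge k-j$ of the probability that the sum has magnitude at least $a_j$. Thus $\pi_k=1$. Saturation and flipping do not change these probabilities.

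A check with $N$ inputs of magnitude at least $a$ has output magnitude at least $a-\ln N$. So for one of the two signs $\varsigma$, a check output $b$ satisfies $\varsigma b\ge a_{j+1}-\ln N$ with probability at least $c\,\pi_{j+1}^N$. Require this of all $n$ inputs of a variable node of degree $n+1$. Require also that $\varsigma z_0-v_j-n\ln N\in[0,1]$, which keeps $|z_0|<K''$. The sum then has magnitude at least $a_j$, so
$$\ln\frac1{\pi_j}\le\frac{v_j^2}{4\mu}+C(1+v_j)+nN\ln\frac1{\pi_{j+1}}.$$
Summing gives
$$\ln\frac1{\pi_0}\le\frac{K^2}{4\mu\Sigma_k}+\frac{CKn^k}{\Sigma_k}+C(nN)^k .$$
In each of the three cases the right side is of the form (4).

The first claim in (iii) follows from the Gaussian tail of $z_0$. The second follows from the estimate used for (i), applied at level $C'K$. ∎

Let $\mathcal K$ be the set of densities with $\mathbb Ee^{|z|}\le M$ and $\mathbb Em^2\ge1/M$. Let $\mathcal K_0$ be the same set with $M/2$ in place of $M$. Both sets are convex, weakly compact and preserved by $\Pi$.

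We fix $M$ so large that, for $\mu\in I$ and $1\le\ell\le$ exit time, the densities of BP and of the three decoders (for large $K$) lie in $\mathcal K_0$. We also require that every subordinate sequence has $\mathbb Ee^{|z|}\le M$ up to its exit time. This is possible by Lemma 5 and because the Gaussian summand gives $\mathbb P\{|z|\le\epsilon\}\le C\epsilon$.

## IV. Symmetric Density Evolution near the Threshold

### A. Comparison of Two Densities

Write $\tau=\tanh(a/2)$. For symmetric $\mathsf x$ we have
$$\cosh(a/2)\big(1-\tau-\Psi_{\mathsf x}(\tau)\big)=(e^{-|\cdot|/2}*g_{\mathsf x})(a).\tag{5}$$
This is checked directly for a binary symmetric channel and extends by linearity.

**Lemma 7 (Linearized DE).** Let $\mu\in I$, and let $\mathsf x$ be symmetric with $\mathbb Ee^{|z|}\le M$. There is an integral operator $\mathcal L$ on $[0,1)$, with kernel between $0$ and $C$, such that
$$\Psi_{T_\mu'(\mathsf x)\nu}=\mathcal L\Psi_\nu$$
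for every symmetric $\nu$ of total mass zero. Moreover $\partial_\mu\Psi_{T_\mu\mathsf x}(\tau)\ge\chi(\tau):=ce^{-Ca^2}$. If $\mathbb Em^2\ge1/(2M)$, then the kernel also satisfies $\mathcal L(\tau,s)\ge\chi(\tau)$.

*Proof:* Let $\mathsf r,\mathsf y$ be as in (2), and let $u=\tanh(z_{\mathsf y}/2)$ with $z_{\mathsf y}\sim\mathsf y$. Then $\Psi_{\mathsf y\boxplus\nu}(t)=\mathbb E[|u|\Psi_\nu(t/|u|)]$, where $\Psi_\nu=0$ beyond $1$.

By (5), $\Psi_{\mathsf r\circledast\nu}(\tau)=\int_0^1q(\tau,t)\Psi_\nu(t)\,dt$. Here, with $t=\tanh(w/2)$,
$$q(\tau,t)=\frac{2\cosh^3(w/2)}{\cosh(a/2)}\big[g_{\mathsf r}(w-a)+g_{\mathsf r}(w+a)\big].$$
Hence $\mathcal L(\tau,s)=J\,\mathbb E[u^2q(\tau,|u|s)]$.

The density $\mathsf r$ is a Gaussian convolved with a density from a tight family. So $ce^{-Cw^2}\le g_{\mathsf r}(w)\le Ce^{-|w|/2}$, and therefore $ce^{-C(a^2+w^2)}\le q\le Ce^w$.

In the kernel we have $w\le|z_{\mathsf y}|$. Since check degrees are at least three, $\mathbb Ee^{|z_{\mathsf y}|}\le M$, which gives the upper bound. The lower bound follows from this tightness and from $\mathbb Eu^2=\rho'(\mathbb Em^2)/\rho'(1)\ge c$.

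Finally, $g=g_{T_\mu\mathsf x}$ solves $\partial_\mu g=g''-g/4$. The function $e^{-|\cdot|/2}$ is the Green's function of $\frac14-\partial^2$. So (5) gives $\partial_\mu\Psi_{T_\mu\mathsf x}(\tau)=g(a)/\cosh(a/2)\ge\chi(\tau)$. ∎

**Corollary 8 (A Small Advantage Is Erased).** There is $R\ge2$ with the following property. Let $\mathsf x,\mathsf x'$ be symmetric with $\mathbb Ee^{|z|}\le M$, at least one of them in $\mathcal K$. Let $\mu\le\mu'$ be in $I$. If
$$D(\mathsf x,\mathsf x')\le\zeta\quad\text{and}\quad D(\mathsf x',\mathsf x)+\mu'-\mu\ge R\zeta,$$
then $D(T_\mu\mathsf x,T_{\mu'}\mathsf x')\le\zeta/2$.

*Proof:* Integrate Lemma 7 along the segment from $\mathsf x$ to $\mathsf x'$, and then from $\mu$ to $\mu'$. The lower bound on the kernel holds on at least half of the segment. We obtain
$$\Psi_{T_{\mu'}\mathsf x'}-\Psi_{T_\mu\mathsf x}\ge(R\chi/2-C)\zeta.$$
Since $\chi>0$, we have $\int(C-R\chi/2)^+\le1/2$ for large $R$. ∎

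**Lemma 9 (Progress above the Threshold).** Let $\mathsf x\in\mathcal K$ be symmetric with $\mathfrak B(\mathsf x)\ge\beta_1$, and let $0<\delta\le\zeta_0$. Then $D(T_{\mu_*+\delta}\mathsf x,\mathsf x)\ge c_1\delta$, where $c_1=1/(4R)$.

*Proof:* Put $\zeta=\delta/(2R)$ and suppose that $D(T_{\mu_*+\delta}\mathsf x,\mathsf x)\le\zeta/2$. Let $\mathsf b_\ell$ be the BP densities at $\mu_*+\delta/2$. We show that $D(\mathsf b_\ell,\mathsf x)\le\zeta$ for all $\ell$.

This holds for $\ell=1$, because $\mathsf b_1$ is degraded with respect to $T_{\mu_*+\delta}\mathsf x$. Suppose it holds up to $\ell$. By (3) the sequence has not exited, so $\mathsf b_\ell\in\mathcal K$. Corollary 8 gives $D(\mathsf b_{\ell+1},T_{\mu_*+\delta}\mathsf x)\le\zeta/2$, and the triangle inequality completes the step.

By (3), BP then fails at $\mu_*+\delta/2$, a contradiction. ∎

### B. Fixed Points at the Threshold

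Let $\mathcal F$ be the set of symmetric fixed points of $T_{\mu_*}$ in $\mathcal K_0$. It contains $\mathsf x_*$. It is weakly compact, and hence compact in norm. By (1), its members have $\mathfrak B>\beta_1$. We do not need $\mathcal F$ to be a single point.

We use Jentzsch's theorem [12, Sec. V.6]. An integral operator on $L^2[0,1]$ with a bounded, strictly positive kernel has a positive eigenvalue with positive right and left eigenfunctions. For the operator $\mathcal L$ at $\mathsf x\in\mathcal F$, denote these by $\omega$, $\psi$ and $\varphi$ respectively. By Lemma 7, $\psi$ is bounded, and $\varphi$ is bounded above and bounded away from zero.

**Lemma 10 (Critical Fixed Points).** Every $\mathsf x\in\mathcal F$ is a weak limit of densities produced by BP on Gaussian channels, and has $\omega\le1$.

*Proof:* Let $\mathsf b_\ell$ be the BP densities at $\mu_*+\delta$, with $\delta$ small, and put $\zeta=2C_1\delta$. Then $D(\mathsf b_1,\mathsf x)\le\zeta$. Since BP succeeds, (3) shows that there is a first $\ell$ with $D(\mathsf b_{\ell+1},\mathsf x)>\zeta$, and that $\mathsf b_\ell\in\mathcal K$.

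If $D(\mathsf x,\mathsf b_\ell)\ge R\zeta$, then Corollary 8 at $\mu_*$ gives $D(\mathsf b_{\ell+1},\mathsf x)\le\zeta/2+C_1\delta=\zeta$, which is false. Hence $\int|\Psi_{\mathsf b_\ell}-\Psi_{\mathsf x}|\le(R+1)\zeta$. Letting $\delta\to0$ proves the first claim.

Now suppose that $\omega>1$. Given $\gamma>0$, choose $\tilde\psi\in C_c^\infty(0,1)$ with $\int|\tilde\psi-\psi|\le\gamma^2$. Let $\nu$ be the symmetric signed measure under which $|m|$ has density $\tilde\psi''$. It has mass zero, and $\Psi_\nu=\tilde\psi$.

Since $\mathsf x$ has a positive continuous density, $\mathsf x-\epsilon\nu$ is a density for small $\epsilon>0$. It lies in $\mathcal K$ and has $\mathfrak B\ge\beta_1$. Apply Lemma 9 to it with $\delta=\gamma\epsilon$, divide by $\epsilon$, and let $\epsilon\to0$. This gives
$$c_1\gamma\le\int\big(C_1\gamma-\mathcal L\tilde\psi+\tilde\psi\big)^+\le\int\big(C_1\gamma-(\omega-1)\psi\big)^++C\gamma^2 .$$
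Since $\psi>0$, the right side is $o(\gamma)$ as $\gamma\to0$, a contradiction. ∎

## V. Stability of Symmetry

We now show that the nonsymmetric part of a perturbation decays at every point of $\mathcal F$. The first step is a shape property of BP densities.

### A. Unimodality

**Definition 11 (Unimodal Density).** A symmetric density $\mathsf x$ is *unimodal* if, apart from a possible atom at zero, $g_{\mathsf x}$ is a nonincreasing function of $|z|$.

The variable $S=\sinh(|z|/2)$ has density $4g_{\mathsf x}(z)$. So an equivalent condition is that $S$ has a concave distribution function on $[0,\infty)$. The class contains $\Delta_0$ and $\mathsf c_\mu$, and is closed under mixtures and weak limits.

**Lemma 12 (DE Preserves Unimodality).** The unimodal densities are closed under $\circledast$ and $\boxplus$.

*Proof:* For $\circledast$ this is Wintner's theorem, which says that a convolution of even unimodal measures is even and unimodal [11, Ch. 1].

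A concave distribution function is a mixture of uniform laws on intervals $[0,b]$. So for $\boxplus$ it suffices to take $S_i$ uniform on $[0,\sinh(z_i/2)]$, with $z_i>0$ for $i=1,2$. The output is
$$S=\frac{S_1S_2}{\sqrt{1+S_1^2+S_2^2}} .$$
Write $S=\sinh(z/2)$. The level curves of $S$ are parametrized by
$$S_1^2=S^2+\tfrac12e^{r}\sinh z,\qquad S_2^2=S^2+\tfrac12e^{-r}\sinh z .$$
The Jacobian of $(S,r)\mapsto(S_1,S_2)$ has absolute value
$$\frac{S_1^2\sqrt{1+S_1^2}}{(S_1^2-S^2)^{3/2}}\cdot\frac{S_1^2-S^2}{2S_1}=\frac{\sqrt{Q(r)}}2,\qquad Q(r)=\cosh z+\sinh z\cosh r .$$
For $z<\min(z_1,z_2)$, the constraints on $S_1,S_2$ read $-r_2\le r\le r_1$, where $e^{r_i}=(\cosh z_i-\cosh z)/\sinh z$. The density of $S$ is therefore proportional to $(H_1+H_2)^+$, where
$$H_i(z)=\int_0^{r_i(z)}\sqrt{Q(r)}\,dr .$$
It vanishes for larger $z$. So it suffices to show that $H_i$ decreases.

We have $r_i'=-e^{-r_i}-\coth z$, so
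$$H_i'=\int_0^{r_i}\frac{\sinh z+\cosh z\cosh r}{2\sqrt{Q(r)}}\,dr-(e^{-r_i}+\coth z)\sqrt{Q(r_i)}.$$
This is negative if $r_i\le0$. If $r_i>0$, substitute
$$\sqrt{Q(r_i)}=e^{z/2}+\int_0^{r_i}\frac{\sinh z\sinh r}{2\sqrt{Q(r)}}\,dr$$
in the term containing $\coth z$, and drop the term containing $e^{-r_i}$. We obtain
$$H_i'\le\int_0^\infty\frac{\sinh z+e^{-r}\cosh z}{2\sqrt{Q(r)}}\,dr-e^{z/2}\coth z .$$
The numerator is at most $2e^{-r/2}\cosh z\cosh(r/2)$, and $Q(r)\ge2\sinh z\cosh^2(r/2)$. So the integral is at most $\sqrt{2\sinh z}\,\coth z<e^{z/2}\coth z$. ∎

By Lemmas 10 and 12, every $\mathsf x\in\mathcal F$ is unimodal, and so is the associated density $\mathsf r$ in (2).

### B. Decay of the Nonsymmetric Part

The nonsymmetric part $(1-\Pi)\mathsf x$ of a density is an odd signed measure. For $\mathsf x\in\mathcal F$, let $A_{\mathsf x}=(1-\Pi)T_{\mu_*}'(\mathsf x)$, acting on odd signed measures.

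**Lemma 13 (Symmetry Is Stable).** There is $\ell_0$ such that $\|A_{\mathsf x}^{\ell_0}\|\le1/4$ for all $\mathsf x\in\mathcal F$.

*Proof:* We show that the adjoint of $A_{\mathsf x}$ is a positive operator, and then dominate it by the derivative of the symmetric dynamics.

Let $u$ be as in Lemma 7. Let $t$ be the $m$-value of a sample of $\mathsf r$, with its sign redrawn uniformly. The $m$-law of $\mathsf r$ is then $(1+t)$ times the law of $t$. For odd $f$ and even $F$ define
$$Wf(m)=\mathbb E\Big[\frac{1-t^2}{1+mt}f(m\oplus t)\Big],\qquad VF(m)=\mathbb E\big[(1+mt)F(m\oplus t)\big].$$

*The adjoint.* The adjoint of $1-\Pi$ takes an odd $f$ to $(1-m)f(m)$. Since $1-m\oplus t=(1-m)(1-t)/(1+mt)$, the adjoint of $\mathsf r\circledast$ takes this to $(1-m)Wf(m)$. Applying the adjoint of $\mathsf y\boxplus$ and keeping the odd part gives
$$A_{\mathsf x}^*f(m)=J\,\mathbb E\big[|u|\,Wf(|u|m)\big].$$

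*Positivity.* In LLR coordinates, for $z\ge0$,
$$Wf(m)=\cosh(z/2)\int_0^\infty\big[g_{\mathsf r}(w-z)-g_{\mathsf r}(w+z)\big]\frac{f(\tanh(w/2))}{\cosh(w/2)}\,dw .$$
The bracket is nonnegative because $\mathsf r$ is unimodal. So $A_{\mathsf x}^*$ preserves nonnegativity on $(0,1)$.

The bracket integrates to $\int_{-z}^zg_{\mathsf r}\le Cz$. Also $|Wf|\le2\|f\|_\infty$ directly from the definition. Together these give
$$|A_{\mathsf x}^*f(m)|\le C\|f\|_\infty\,m\qquad(0<m<1).\tag{6}$$

*Domination.* Put $F(m)=\int_0^1\varphi(\tau)(|m|-\tau)^+d\tau$. Then $F'$ is odd and $F'(m)\asymp m$ on $(0,1)$.

For symmetric $\nu$ of mass zero we have $\int F\,d\nu=\int\varphi\Psi_\nu$. By Lemma 7, $T_{\mu_*}'(\mathsf x)$ multiplies this integral by $\omega$. For symmetric measures, $\int F\,d(\mathsf r\circledast\nu)=\int VF\,d\nu$. Taking $\nu$ to be a difference of two binary symmetric channels, we find
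$$J\,\mathbb E\big[VF(|u|m)\big]=\omega F(m)+\text{const}.$$
Differentiate this identity, using
$$(VF)'(s)=W(F')(s)+\mathbb E\big[tF(s\oplus t)\big].$$
For $s,t\in(0,1)$ we have
$$(s\oplus t)^2-(s\oplus(-t))^2\ge4st(1-s^2)(1-t^2).$$
As $F'(m)\asymp m$, it follows that $\mathbb E[tF(s\oplus t)]\ge c's(1-s^2)$. Here $c'>0$ may depend on $\mathsf x$. Hence, on $(0,1)$,
$$A_{\mathsf x}^*F'\le\omega F'-Jc'\,\mathbb E[u^2(1-u^2)]\,m\le(1-c'')F'$$
for some $c''\in(0,1)$, because $\omega\le1$.

Together with positivity and (6), this shows that $\|A_{\mathsf x}^\ell\|\to0$. The operator $A_{\mathsf x}$ is norm-continuous in $\mathsf x$, so some power has norm at most $1/4$ on a neighborhood of each point of $\mathcal F$. Take a finite subcover, and let $\ell_0$ be a common multiple of the exponents. ∎

### C. Perturbed Density Evolution

The next result removes the dependence on the number of iterations. The perturbations in it need not be symmetric.

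**Theorem 14 (Errors Do Not Accumulate).** There are $\delta_1,c_0,H>0$, depending only on the admissible ensemble, with the following property. Let $\mu=\mu_*+\delta$ with $0<\delta\le\delta_1$, and let $\eta\le c_0\delta$. Let $\mathsf x_0=\Delta_0$ and $\mathsf x_1,\dots,\mathsf x_L\in\mathcal K_0$ satisfy
$$\|\mathsf x_{\ell+1}-T_\mu\mathsf x_\ell\|\le\eta\quad\text{and}\quad\bar{\mathfrak B}(\mathsf x_\ell)\ge\beta_1\qquad(0\le\ell<L).$$
Then $L\le C/\delta$, and $\|\mathsf x_\ell-\Pi\mathsf x_\ell\|\le H\eta$ for all $\ell\le L$.

*Proof:* Write $\mathsf s_j=\Pi\mathsf x_j$ and $\nu_j=\mathsf x_j-\mathsf s_j$. We have $\|\nu_1\|\le2\eta$. Assume that $\|\nu_j\|\le H\eta$ for $j\le\ell$, where $\ell<L$. We shall choose $H$ first, and then $c_0$ and $\delta_1$. For $j\le\ell$,
$$\|\mathsf s_{j+1}-T_\mu\mathsf s_j\|\le\eta':=(1+JH)\eta .$$

*The symmetric part is almost monotone.* If $c_0$ is small in terms of $H$, Lemma 9 gives
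$$D(\mathsf s_{j+1},\mathsf s_j)\ge c_1\delta-\eta'\ge\max(c_1\delta/2,\ 4R\eta')\qquad(1\le j\le\ell).$$
We claim that $D(\mathsf s_j,\mathsf s_{j+1})\le4\eta'$ in the same range. For $j=1$ this holds because $\mathsf c_\mu$ is degraded with respect to $T_\mu\mathsf s_1$. If it holds for some $j<\ell$, then Corollary 8 gives $D(T_\mu\mathsf s_j,T_\mu\mathsf s_{j+1})\le2\eta'$. The triangle inequality then gives the claim for $j+1$.

Put $d_j=\int|\Psi_{\mathsf s_{j+1}}-\Psi_{\mathsf s_j}|$. Since $R\ge2$, the two bounds show that $\int(\Psi_{\mathsf s_{j+1}}-\Psi_{\mathsf s_j})\ge d_j/3$. The sum of the left sides telescopes, so
$$\sum_{j=1}^{\ell}d_j\le\frac32\qquad\text{and}\qquad\ell\le\frac3{c_1\delta}.\tag{7}$$

*The nonsymmetric part contracts.* Since $T_\mu\mathsf s_j$ is symmetric,
$$\nu_{j+1}=A_j\nu_j+\xi_j,\qquad A_j=(1-\Pi)\int_0^1T_\mu'(\mathsf s_j+v\nu_j)\,dv,$$
with $\|\xi_j\|\le2\eta$ and $\|A_j\|\le2J$.

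We claim that there is $\epsilon>0$, depending only on the ensemble, such that
$$\|A_{j+\ell_0}\cdots A_{j+1}\|\le1/2$$
whenever $\delta,\eta',d_j\le\epsilon$ and $j+\ell_0\le\ell$. Otherwise take counterexamples with $\epsilon\to0$. Along a subsequence, $\mathsf s_j$ converges weakly to a symmetric $\mathsf x\in\mathcal K_0$. Then $\mathsf s_{j+1}\to T_{\mu_*}\mathsf x$ in norm, and $d_j\to0$ forces $\mathsf x\in\mathcal F$. So $\mathsf s_{j+1},\dots,\mathsf s_{j+\ell_0}$ all tend to $\mathsf x$ in norm, while the corresponding $\nu$'s have norm at most $\eta'\to0$. The product therefore tends to $A_{\mathsf x}^{\ell_0}$, contradicting Lemma 13.

Take $\delta_1$ and $c_0$ so small that $\delta,\eta'\le\epsilon$. By (7), at most $3/(2\epsilon)$ indices have $d_j>\epsilon$. Cutting a product into blocks of length $\ell_0$ gives
$$\|A_\ell\cdots A_{i+1}\|\le C_2\,2^{-(\ell-i)/\ell_0},$$
where $C_2\ge1$ does not depend on $H$. Therefore $\|\nu_{\ell+1}\|\le2C_2\eta/(1-2^{-1/\ell_0})$.

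The choice $H=2C_2/(1-2^{-1/\ell_0})$ closes the induction, and (7) bounds $L$. ∎

## VI. Threshold Analysis

### A. Success of Decoding

We prove part 1 of Theorem 4 with $\delta_K^+=\eta_K/c_0$.

We first recall the near-stability argument of [2]. For arbitrary densities, $\mathfrak B(\mathsf a\boxplus\mathsf b)\le\mathfrak B(\mathsf a)+\mathfrak B(\mathsf b)$. Indeed, $e^{-z}$ at the output of a check is at most the sum of its values at the inputs. Hence each decoder satisfies
$$\mathfrak B(\mathsf x_{\ell+1})\le\big(e^{-\mu/4}+2e^{-K''/2}\big)\,\lambda\big(\rho'(1)\mathfrak B(\mathsf x_\ell)\big)+2e^{-K/2}.$$
By (A1) there is $\epsilon_1>0$ with the following property. For large $K$ and all $\mu\ge\mu_*$, once $\mathfrak B(\mathsf x_\ell)\le\epsilon_1$ we have $\limsup\mathfrak B(\mathsf x_\ell)\le Ce^{-K/2}$. It remains to reach $\epsilon_1$.

Let $\delta=\mu-\mu_*\in[\delta_K^+,\delta_1]$. By Lemma 6(i), the error per iteration before the exit time is at most $\eta$, where $\eta\le\min(c_0\delta,Ce^{-K})$. Here we use the bound $\eta_K$ if $\delta\le K^{-2}$, and the bound $Ce^{-K}$ otherwise.

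By Theorem 14 there is a first $L$ with $\bar{\mathfrak B}(\mathsf x_L)<\beta_1$, and $\|\mathsf x_L-\Pi\mathsf x_L\|\le Ce^{-K}$. By (1), a fixed number $j$ of BP iterations brings $\Pi\mathsf x_L$ to $\mathfrak B\le\epsilon_1/2$.

During these $j$ iterations, $\mathbb Ee^{|z|}$ stays bounded both for BP and for the saturated decoder. So each saturation changes the density by $O(e^{-K})$, and $\|\mathsf x_{L+j}-T_\mu^j\Pi\mathsf x_L\|=O(e^{-K})$. By the Cauchy–Schwarz inequality,
$$|\mathfrak B(\mathsf a)-\mathfrak B(\mathsf b)|^2\le\|\mathsf a-\mathsf b\|\,\big(\mathbb E_{\mathsf a}e^{|z|}+\mathbb E_{\mathsf b}e^{|z|}\big).$$
Hence $\mathfrak B(\mathsf x_{L+j})\le\epsilon_1$ for large $K$.

Choose $\bar\mu$ with $e^{-\bar\mu/4}\le\epsilon_1/2$. For $\mu\in[\mu_*+\delta_1,\bar\mu]$, BP reaches $\epsilon_1/2$ from $\Delta_0$ in a fixed number of iterations, and the same comparison applies. For $\mu\ge\bar\mu$ we already have $\mathfrak B(\mathsf x_1)\le\epsilon_1$.

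Finally, consider (S3) with $\lambda_2=0$. Following the idea of [2], we separate out the mass at $+K$. Put $E_\ell=\mathbb E[e^{-z/2};\,z<K]$ under $\mathsf x_\ell$. Then $\mathbb P\{z<K\}\le e^{K/2}E_\ell$.

Call a check output $b$ *bad* if one of its inputs is below $K$. Subadditivity gives $\mathbb E[e^{-b/2};\,\text{bad}]\le2\bar N^2E_\ell$. A variable node with no bad input forms a sum of at least $2(K-\ln\bar N)-K''=K$. Every variable node has at least two inputs from checks. So, once $\bar N\mathfrak B(\mathsf x_\ell)\le1$,
$$E_{\ell+1}\le2n\bar N^3\,\mathfrak B(\mathsf x_\ell)\,E_\ell .$$
For large $K$ the factor is eventually below $1/2$. Thus $\mathfrak E(\mathsf x_\ell)\le E_\ell\to0$. ∎

### B. Failure of Decoding

To prove part 2, we follow the information that the messages actually carry. Let $\hat{\mathsf x}_\ell$ be the $L$-density of the channel from a code bit to its outgoing message in iteration $\ell$. It is symmetric, since the decoder treats the two signs alike.

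By data processing, $\mathfrak E(\mathsf x_\ell)\ge\mathfrak E(\hat{\mathsf x}_\ell)$, and $\hat{\mathsf x}_{\ell+1}$ is degraded with respect to $T_\mu\hat{\mathsf x}_\ell$. In particular, the sequence $\hat{\mathsf x}_\ell$ is subordinate, and it is degraded with respect to the BP sequence.

**Lemma 15 (Information Lost by Saturation).** Let $K$ be large and $\mu_*\le\mu\le\mu_*+K^{-2}$. For all $\ell$ from the depth $k$ of Lemma 6 up to the exit time of $(\hat{\mathsf x}_\ell)$,
$$D(T_\mu\hat{\mathsf x}_\ell,\hat{\mathsf x}_{\ell+1})\ge\gamma_K:=p_Ke^{-CK}.$$

*Proof:* Consider a variable node with channel LLR $z_0$. Let $\mathcal W$ consist of the messages entering its incoming checks, the local degrees, and the node's coins. The true LLR of the bit given $(z_0,\mathcal W)$ is $z_0+\hat Y(\mathcal W)$, and it has density $T_\mu\hat{\mathsf x}_\ell$. When $|z_0|\le K''$, the decoder forms a sum $z_0+Y(\mathcal W)$.

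Let $m=\tanh((z_0+\hat Y)/2)$, and let $\hat m$ be its conditional expectation given the outgoing message, under a uniform bit. Then
$$2D(T_\mu\hat{\mathsf x}_\ell,\hat{\mathsf x}_{\ell+1})=\mathbb Em^2-\mathbb E\hat m^2=\mathbb E(m-\hat m)^2 .$$
By symmetry we may evaluate the last expectation under the all-zero codeword. There $z_0$ is Gaussian and independent of $\mathcal W$.

By Lemma 6(ii) and (iii), the event
$$|z_0+Y|\ge K,\qquad|z_0|\le K''-1,\qquad|z_0+\hat Y|\le C'K$$
has probability at least $p_K/2$. On this event, replace $z_0$ by $z_0+\operatorname{sgn}(z_0+Y)$. This map is injective and leaves the outgoing message, hence $\hat m$, unchanged. It changes $m$ by at least $e^{-CK}$, and it multiplies the Gaussian density by at least $e^{-CK}$.

In each such pair of points, one has $|m-\hat m|\ge e^{-CK}/2$. Integrating over the pairs proves the lemma. ∎

Put $\zeta=\gamma_K/(R+1)$ and $\delta_K^-=\zeta K^{-C_3}$, with $C_3$ a large constant. Then $\ln(1/\delta_K^-)=\ln(1/p_K)+O(K)$, which is of the form (4).

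Let $\mu=\mu_*+\delta$ with $0\le\delta\le\delta_K^-$. We claim that
$$D(T_\mu\hat{\mathsf x}_\ell,\mathsf x_*)\le\zeta\qquad\text{for all }\ell.\tag{8}$$

For $\ell\le k$, the density $T_\mu\hat{\mathsf x}_\ell$ is degraded with respect to $T_\mu^{\ell+1}\Delta_0$. The latter is within $C_1(k+1)J^k\delta\le\zeta$ of $T_{\mu_*}^{\ell+1}\Delta_0$, because $k=O(\ln K)$. That density in turn is degraded with respect to $\mathsf x_*$. This proves (8) for $\ell\le k$.

Suppose that (8) holds up to some $\ell\ge k$. Then $D(\hat{\mathsf x}_j,\mathsf x_*)\le\zeta$ for $j\le\ell+1$, so by (3) the sequence has not exited. Lemma 15 and the triangle inequality give
$$D(\mathsf x_*,\hat{\mathsf x}_{\ell+1})\ge\gamma_K-\zeta=R\zeta .$$
Corollary 8 now gives $D(T_{\mu_*}\hat{\mathsf x}_{\ell+1},\mathsf x_*)\le\zeta/2$. Passing from $\mu_*$ to $\mu$ adds at most $C_1\delta\le\zeta/2$. This proves (8).

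By (3) and (8), $\mathfrak B(\hat{\mathsf x}_\ell)\ge\beta_0$ for all $\ell$, so $\mathfrak E(\mathsf x_\ell)\ge\beta_0^2/4$. For $\mu<\mu_*$ the same bound holds, because $\hat{\mathsf x}_\ell$ is then degraded with respect to $\mathsf x_*$. This completes the proof of Theorem 4. ∎

## VII. Discussion

Consider a regular ensemble with $3\le d_l<d_r$, operated at distance $\delta$ from its BP threshold on the Gaussian channel. Theorem 4 shows that the required saturation level is
$$K=(1+o(1))\sqrt{\frac{8(d_r-1)}{\sigma_*^2(d_r-d_l)}\,\ln\frac1\delta}\qquad(\delta\to0).$$
For the $(3,6)$ ensemble, $\sigma_*\approx0.881$, and the leading term of the exponent in (4) is about $0.058K^2$. By comparison, the estimates of [2], [3], combined with the $O(1/\delta)$ iteration bound of Theorem 14, give $K=O(1/\delta)$. For every admissible ensemble the loss is smaller than any exponential in $K$, although large variable degrees lower the power of $K$ in the exponent.

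The results are asymptotic in $K$, and lower-order terms may matter at practical saturation levels. The constants depend on the ensemble, so the results concern the gap to the BP threshold and not the gap to capacity asked about in [2]. We have shown that SatBP and symmetrized SatBP obey the same law (4), but not which of them is better at finer order.

The sign of the kernel in Lemma 13 depends on unimodality, which the binary symmetric channel lacks. Our argument does not cover that channel.
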